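# Linear inequalities and convex hulls for products with bounded nested subproducts

Claude

*Autonomous unpublished manuscript*

Branch-and-bound solvers for mixed-integer nonlinear programming (MINLP) split each nonlinear expression into elementary terms and relax the terms separately. A product $z=x_1\cdots x_n$ is usually split into bilinear terms, with an auxiliary variable for each partial product [16]. Branching and bound reduction then restrict the factors, the product, and the partial products.

This paper studies the resulting set. Let $N=\{1,\ldots,n\}$ with $n\ge2$. Let $T$ be a binary tree whose nodes are subsets of $N$: the root is $N$, the leaves are the singletons, and each internal node $v$ is the disjoint union of its children $v'$ and $v''$. Write $x_v=\prod_{i\in v}x_i$ and define
$$M_T=\{(x,z)\in\mathbb R^{n+1}:\ z=x_N,\ \ \ell_v\le x_v\le u_v\ \ \forall v\in T\}.$$
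We assume throughout that $0\le\ell_v<u_v<+\infty$ and that the bounds have been propagated upward:
$$\ell_{v'}\ell_{v''}\le \ell_v<u_v\le u_{v'}u_{v''}.\tag{1}$$
Every laminar family of subproducts extends to such a tree. A bound at an internal node is *trivial* if it is the product of the corresponding bounds of the children. A lower bound at a leaf is trivial if it is zero.

If all internal nodes other than the root have trivial bounds, $M_T$ is the set $M_n$ of Belotti, Miller, and Namazifar [5]. Their main theorem states that a family of *lifted tangent inequalities* (LTIs) is valid for $M_n$. We extend it to $M_T$ and complete it to a description of the convex hull.

- For every $a>0$ and $b$, the validity of $a^\top x+bz\ge c$ is decided at no more than $n+1$ explicit points (Theorem 1). This gives the best LTIs for $M_T$.
- These inequalities, together with a polyhedron, describe $\operatorname{conv}(M_T)$ for every $n$ (Theorems 2 and 3).
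- If $k$ nodes other than the root have nontrivial lower bounds, the hull has an exact conic formulation of size $O(2^kn^2)$. All upper bounds, and both bounds on $z$, may be nontrivial (Theorem 3).
- If all lower bounds are positive, the hull is approximated within a factor $1+\varepsilon$ by a formulation of size polynomial in $n$, $1/\varepsilon$ and $\log\max_v(u_v/\ell_v)$ (Theorem 4).

Section 4 shows that optimizing over the hull is NP-hard in general, and that lifting becomes hard when the subproducts are not nested.

## 1. Linear Inequalities for $M_2$ and $M_n$

For $n=2$, the LTIs, the McCormick inequalities and the bounds give the convex hull [5]. Anstreicher, Burer, and Park [2] express this hull with second-order cones, and Nguyen, Richard, and Tawarmalani [14] treat two factors with exponents. Belotti [4] considers bounded monomials on a cone defined by two of the variables.

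For larger $n$, the results we know of on boxes concern $M_n^\star$, the case of $M_n$ in which the bounds on $z$ are trivial. Its hull is a polytope by Rikun [15]. Tawarmalani, Richard, and Xiong [17] obtain its concave envelope, and its convex envelope when all ratios $u_i/\ell_i$ agree. Lee, Skipper, and Speakman [11] describe the hull when at most one $\ell_i$ is positive.

As for $M_n$, let $(x^\star,\ell_N)$ be feasible with $\ell_N>0$, and put $a_i=\ell_N/x_i^\star$. Choose $t\ge1$ so that the numbers $\hat x_i=\min\{u_i,tx_i^\star\}$ have product $u_N$. Theorem 1 of [5] states that
$$a^\top(x-x^\star)+b(z-\ell_N)\ge0\tag{2}$$
is valid for $M_n$ whenever $b\ge-a^\top(\hat x-x^\star)/(u_N-\ell_N)$. In $M_T$ the point $\hat x$ may be infeasible, and a smaller coefficient may be valid.

## 2. Linear Inequalities for $M_T$

We use repeatedly that *points with positive coordinates are dense in $M_T$*. Indeed, replacing the zero factors of a feasible point by a small positive number changes only subproducts that were zero. These have lower bound zero and a positive upper bound.

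**Tangent Points.** Fix $a\in\mathbb R^n$ with $a>0$. In logarithmic coordinates, minimizing $a^\top x$ for fixed $z$ is a separable resource allocation problem. For chains of nested constraints, Vidal, Gribel, and Jaillet [18] use the monotonicity of its solutions to replace those constraints by variable bounds. We need an explicit version of this idea on a tree.

Write $[t]_\sigma^\tau=\min\{\tau,\max\{\sigma,t\}\}$. For $t\ge0$ define, from the leaves up,
$$p_i(t)=t/a_i,\qquad p_v(t)=q_{v'}(t)\,q_{v''}(t),\qquad q_v(t)=[p_v(t)]_{\ell_v}^{u_v}.$$
These functions are continuous and nondecreasing. By (1) and induction, $p_v(0)\le\ell_v$, and $p_v(t)\ge u_v$ for large $t$. We can therefore choose $0\le\sigma_v<\tau_v$ with $p_v(\sigma_v)=\ell_v$ and $p_v(\tau_v)=u_v$. Then $q_v(t)=p_v([t]_{\sigma_v}^{\tau_v})$.

Let $\pi(v)$ denote the parent of $v$. Starting from $t_{\pi(N)}:=t$, define from the root down
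$$t_v=[t_{\pi(v)}]_{\sigma_v}^{\tau_v},\qquad x_i(t)=t_i/a_i,\qquad z(t)=x_N(t).$$
Put $x^-=x(0)$ and $x^+=x(\tau_N)$. A composition of maps $[\,\cdot\,]_\sigma^\tau$ is again such a map, possibly a constant one. Hence
$$x_i(t)=[t/a_i]_{x_i^-}^{x_i^+}.\tag{3}$$

**Lemma 1** *The point $(x(t),z(t))$ lies in $M_T$, and $z(t)=q_N(t)$ takes every value in $[\ell_N,u_N]$. For $t>0$ and every positive $(x,z)\in M_T$,*
$$a^\top x-a^\top x(t)\ \ge\ t\log\frac{z}{z(t)},\tag{4}$$
*with equality only if $x=x(t)$.*

*Proof.* Induction from the leaves gives $x_v(t)=p_v(t_v)=q_v(t_{\pi(v)})$, which proves the first sentence.

For $t>0$ all $t_v$ are positive. Using $s-1\ge\log s$ and $t_i=t+\sum_{v\ni i}(t_v-t_{\pi(v)})$, we get
$$a^\top x-a^\top x(t)\ \ge\ \sum_i t_i\log\frac{x_i}{x_i(t)}=t\log\frac z{z(t)}+\sum_{v\in T}(t_v-t_{\pi(v)})\log\frac{x_v}{x_v(t)}.$$
The inequality is strict unless $x=x(t)$. If $t_v>t_{\pi(v)}$, then $t_v=\sigma_v$ and $x_v(t)=\ell_v\le x_v$. If $t_v<t_{\pi(v)}$, then $x_v(t)=u_v\ge x_v$. So every term of the last sum is nonnegative. ∎

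**Lifted Tangent Inequalities.** Let $\Gamma(a)$ be the set of vertices of the box $[x^-,x^+]$ that lie on the path (3). It contains $x^-$ and $x^+$. Since the path is monotone, it has at most $n+1$ elements.

Each $p_v$ consists of $O(|v|)$ monomial pieces, obtained by merging those of its children. Thus $\Gamma(a)$ is computed in $O(n^2)$ arithmetic operations, if a power or a root counts as one operation.

**Theorem 1** *For every $a>0$ and $b\in\mathbb R$, the inequality*
$$a^\top x+bz\ \ge\ \min_{y\in\Gamma(a)}\,(a^\top y+b\,y_N)\tag{5}$$
*is valid for $M_T$ and holds with equality at a point of $M_T$.*

*Proof.* The points of $\Gamma(a)$ are feasible, so only validity needs proof. Put $h(t)=a^\top x(t)+bz(t)$. Given a positive $(x,z)\in M_T$, choose $t$ with $z(t)=z$. Then $a^\top x+bz\ge h(t)$ by (4), or by its limit as $t\downarrow0$ if the chosen $t$ is zero. By density, it suffices to show that $h$ is minimized at some $t$ with $x(t)\in\Gamma(a)$.

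The set of $t$ with $x(t)\notin\Gamma(a)$ is the union of the open intervals $(a_ix_i^-,a_ix_i^+)$. On a connected component of this union, let $\kappa(t)\ge1$ count the intervals containing $t$. Except at finitely many points, (3) gives
$$z'(t)=\kappa(t)\frac{z(t)}t,\qquad h'(t)=\kappa(t)\Big(1+b\,\frac{z(t)}t\Big).$$
As $\kappa\ge1$, the continuous function $z(t)/t$ is nondecreasing on the component. Hence $h'$ can change sign only from positive to negative. The minimum of $h$ on the closure of the component is therefore attained at an endpoint, where $x(t)\in\Gamma(a)$. ∎

**Corollary 1** *Let $(x^\star,\ell_N)\in M_T$ with $\ell_N>0$, and let $a_i=\ell_N/x_i^\star$. Then (2) is valid for $M_T$ if and only if*
$$b\ \ge\ -\frac{a^\top(x^+-x^\star)}{u_N-\ell_N}.$$

*Proof.* By the inequality of arithmetic and geometric means, $x^\star$ is the only minimizer of $a^\top x$ at level $z=\ell_N$. So $x^-=x^\star$. All intervals $(a_ix_i^-,a_ix_i^+)$ then have left endpoint $\ell_N$, which gives $\Gamma(a)=\{x^\star,x^+\}$. ∎

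For $M_n$, the point $\hat x$ of Section 1 minimizes the separable function $a^\top x-t\ell_N\sum_i\log x_i$ over the box. It therefore minimizes $a^\top x$ at level $u_N$, and equals $x^+$ by Lemma 1. Thus Corollary 1 contains the theorem of [5].

## 3. The Convex Hull of $M_T$

Let $K=\{(x,z):x\ge0,\ z\le0\}$, and define the *covering hull* and the *packing hull*
$$C=\operatorname{conv}(M_T)+K,\qquad P=\operatorname{conv}(M_T)-K.$$
Both are closed because $M_T$ is compact. Every inequality $a^\top x+bz\ge c$ valid for $C$ has $a\ge0\ge b$, and its best right-hand side is continuous in $(a,b)$. Hence *$C$ is the solution set of the inequalities (5) with $a>0>b$.*

**Splitting the Hull.** For two factors, the hull of an equation is obtained in [14] from the hulls of the two associated inequalities. Although $M_T$ may involve many nonconvex constraints, two hulls still suffice. The proof uses path decomposition of flows [1], a form of the exchange property of generalized polymatroids [8].

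Attach a vertex $0$ above the root, and call $0$ and the leaves *terminals*. Given positive $x,y\in\mathbb R^n$, let each node $v$ send $\log(y_v/x_v)$ units of flow to its parent, a negative amount travelling downward. Flow is conserved at internal nodes. It therefore decomposes into paths from a source terminal to a sink terminal, each following the direction of the flow on every edge it uses.

To *apply* an amount $\theta$ of a path to the point $(x,x_N)$, change two coordinates:

- at the source, multiply $x_i$ by $e^\theta$ if it is the leaf $i$, and multiply $z$ by $e^{-\theta}$ if it is $0$;
- at the sink, multiply $x_j$ by $e^{-\theta}$ if it is the leaf $j$, and multiply $z$ by $e^{\theta}$ if it is $0$.

This preserves $z=x_N$. It moves $\log x_v$ by $\theta$ toward $\log y_v$ if the path uses the edge above $v$, and leaves $x_v$ unchanged otherwise. Applying all paths in full gives $y$. Applying any fractions of them gives a point whose subproduct at each $v$ lies between $x_v$ and $y_v$.

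**Theorem 2** $\operatorname{conv}(M_T)=C\cap P$.

*Proof.* Let $f(x,z)=a^\top x+bz$ be arbitrary. Let $J$ consist of the leaves with $a_i<0$, together with $0$ if $b>0$. Write $f=f_1+f_2$, where $f_2$ collects the terms belonging to $J$. Then $f_1\ge0$ on $K$ and $f_2\ge0$ on $-K$.

Take positive points $X=(x,x_N)$ and $Y=(y,y_N)$ of $M_T$. Apply to $X$, in full, the paths whose source is in $J$. The result $W$ lies in $M_T$. A terminal outside $J$ can only be a sink of these paths, so $f_1(W)\le f_1(X)$. The remaining paths take $W$ to $Y$, and a terminal in $J$ can only be a sink of those, so $f_2(W)\le f_2(Y)$. By density,
$$\min_{M_T}f\ \le\ \min_{M_T}f_1+\min_{M_T}f_2 .$$
On $C$ we have $f_1\ge\min_{M_T}f_1$, and on $P$ we have $f_2\ge\min_{M_T}f_2$. Thus every linear inequality valid for $M_T$ holds on $C\cap P$. The reverse inclusion is immediate. ∎

As an example, take $x\in[\frac12,16]^3$ with $\frac14\le x_1x_2\le4$ and $1\le z\le64$. For $x^\star=(1,1,1)$ we find $x^+=(2,2,16)$, and Corollary 1 gives
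$$x_1+x_2+x_3-3\ \ge\ \tfrac{17}{63}(z-1).$$
The LTI of [5] has $\frac9{63}$ in place of $\frac{17}{63}$. The new inequality cuts off $X=(\frac75,\frac75,\frac{17}2,\frac{65}2)$, which belongs to both of the following relaxations.

- *The hull of $M_3$, without the bound on $x_1x_2$.* The point $X$ lies in $K$ plus the midpoint of $(\frac{11}5,\frac{11}5,\frac{1600}{121},64)$ and $(\frac35,\frac35,\frac{25}9,1)$. It also lies in $-K$ plus the midpoint of $(2,2,16,64)$ and $(1,1,1,1)$. Theorem 2 applies.
- *The exact hulls of the two bounded bilinear terms.* The point $X$ is the midpoint of $(2,2,16,64)$ and $(\frac45,\frac45,1,1)$. The latter satisfies both hulls with auxiliary value $1$, since $(\frac45,\frac45,1)=\frac45(\frac12,\frac12,\frac14)+\frac15(2,2,4)$.

**Corners.** At a point of $M_T$, call $v$ *tight* if $x_v\in\{\ell_v,u_v\}$, and *slack* otherwise. Slack nodes have positive value. Call $v$ *free* if some downward path from $v$ to a leaf, both ends included, consists of slack nodes. A point is a *corner* if

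1. the root is not free;
2. no node of value zero has a free child;
3. no node has two free children.

**Lemma 2** *Every function $a^\top x+bz$ has a minimizer over $M_T$ whose root is not free. If $a\le0$, it has a minimizer that is a corner.*

*Proof.* Take a minimizer with as many tight nodes as possible. If condition 1 or 2 fails, follow the slack path to its leaf $i$ and multiply $x_i$ by $s$. Only subproducts on that path change. The feasible values of $s$ form a compact interval with $1$ in its interior. The objective is affine in $s$, hence constant, and an endpoint has more tight nodes. This is a contradiction.

If $a\le0$ and condition 3 fails, follow the two slack paths to leaves $i$ and $j$. Multiply $x_i$ by $e^s$ and $x_j$ by $e^{-s}$. Again only the nodes on these paths change. The objective is concave in $s$ with an interior minimum at $0$, hence constant on the feasible interval. Increasing $s$ until another node is tight gives a contradiction. ∎

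We now list the values that subproducts can take at corners. Let $I_v=[\ell_v,u_v]$, and read products and quotients of sets elementwise. From the leaves up, define
$$B_i=\{\ell_i,u_i\},\qquad B_v=\big(\{\ell_v,u_v\}\cup B_{v'}B_{v''}\big)\cap I_v.$$
From the root down, define
$$A_N=\{\ell_N,u_N\},\qquad A_{v'}=\big(\{\ell_{v'},u_{v'}\}\cup A_v/(B_{v''}\setminus\{0\})\big)\cap I_{v'},$$
and symmetrically $A_{v''}$. For internal $v$, let $E_v$ be the set of pairs $e=(e_{v'},e_{v''})\in I_{v'}\times I_{v''}$ that have product $e_v:=e_{v'}e_{v''}\in I_v$ and one of the forms
$$(\beta',\beta''),\qquad(\beta',\alpha/\beta'),\qquad(\alpha/\beta'',\beta'').$$
Here $\beta'\in B_{v'}$, $\beta''\in B_{v''}$, $\alpha\in A_v$, and denominators are nonzero.

**Lemma 3** *At any point of $M_T$, a node that is not free has $x_v\in B_v$. At a corner, $(x_{v'},x_{v''})\in E_v$ for every internal $v$.*

*Proof.* A node that is not free is either tight or internal without free children. The first claim follows by induction from the leaves.

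At a corner, every tight or free node has $x_v\in A_v$. This is clear for tight nodes. A free node $v'$ has a parent $v$ by condition 1. That parent is tight or free, and it is positive by condition 2. The sibling $v''$ is then positive, and it is not free by condition 3. Induction from the root gives $x_{v'}=x_v/x_{v''}\in A_{v'}$.

The same argument shows that the pair at $v$ has the second or third form when a child is free. Otherwise it has the first form. ∎

**Conic Formulation.** For $P$ we use the linear system associated with dynamic programming on a tree, as in Martin, Rardin, and Campbell [12]. Its variables are $\mu_{v,e}\ge0$ for internal $v$ and $e\in E_v$:
$$\begin{aligned}
&\sum_{e\in E_N}\mu_{N,e}=1,\qquad \sum_{e\in E_{\pi(v)}:\,e_v=\gamma}\mu_{\pi(v),e}=\sum_{e\in E_v:\,e_v=\gamma}\mu_{v,e},\\
&x_i\le\sum_{e\in E_{\pi(i)}}e_i\,\mu_{\pi(i),e}\quad(i\in N),\qquad z\ge\sum_{e\in E_N}e_N\,\mu_{N,e}.
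\end{aligned}\tag{6}$$
The second equation is imposed for each internal $v\ne N$ and each value $\gamma$ that occurs on either side.

For $C$ we use a disjunctive formulation [3, 7] over the levels $\gamma\in B_N$:
$$\begin{aligned}
&\lambda_\gamma\ge0,\qquad \textstyle\sum_\gamma\lambda_\gamma=1,\qquad z\le\sum_\gamma\gamma\lambda_\gamma,\qquad x_i\ge\sum_\gamma g_{i,\gamma}\quad(i\in N),\\
&g_{N,\gamma}\ge\lambda_\gamma\gamma^{1/n},\qquad \lambda_\gamma\ell_v^{1/|v|}\le g_{v,\gamma}\le\lambda_\gamma u_v^{1/|v|}\quad(v\in T),\\
&g_{v,\gamma}\le (g_{v',\gamma})^{|v'|/|v|}\,(g_{v'',\gamma})^{|v''|/|v|}\quad(v\text{ internal}).
\end{aligned}\tag{7}$$
The last line consists of three-dimensional power cones. Each can be replaced by $O(n)$ three-dimensional second-order cones [6]. By *size* we mean the number of variables and constraints before this replacement.

**Theorem 3** *Systems (6) and (7) project onto $P$ and $C$, respectively. Together they are an exact formulation of $\operatorname{conv}(M_T)$, of size $O(n|B_N|+\sum_v|E_v|)$. This size is*

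*(a) $O(2^kn^2)$, if $k$ nodes other than the root have nontrivial lower bounds;*

*(b) $O((n+1)^{2d+2})$ for $M_n$, if the ratios $u_i/\ell_i$ with $\ell_i>0$ take $d$ distinct values.*

*Proof. System (6).* Given a solution, build a random point from the root down. Choose $e\in E_N$ with probability $\mu_{N,e}$. Once an internal node $v$ has received the value $\gamma$, choose $e\in E_v$ with $e_v=\gamma$, with probability proportional to $\mu_{v,e}$. By induction and the equations of (6), each $e\in E_v$ is chosen with probability $\mu_{v,e}$. Every outcome lies in $M_T$, so taking expectations shows $(x,z)\in P$.

Conversely, the projection of (6) is a polyhedron that is stable under adding $-K$ and, by Lemma 3, contains all corners. An inequality $a^\top x+bz\ge c$ valid for it has $a\le0\le b$. By Lemma 2 it holds on $M_T$, hence on $P$.

*System (7).* Given a solution and a level with $\lambda_\gamma>0$, put $G_v=(g_{v,\gamma}/\lambda_\gamma)^{|v|}\in I_v$. Starting from $y_N=\gamma$, choose values $y_v\in[\ell_v,G_v]$ from the root down with $y_v=y_{v'}y_{v''}$. This is possible because
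$$\ell_{v'}\ell_{v''}\le \ell_v\le y_v\le G_v\le G_{v'}G_{v''}.$$
We obtain $(y,\gamma)\in M_T$ with $\lambda_\gamma y_i\le g_{i,\gamma}$. Averaging these points with the weights $\lambda_\gamma$ shows $(x,z)\in C$.

Conversely, the projection of (7) is convex and stable under adding $K$. It contains every $(x,\gamma)\in M_T$ with $\gamma\in B_N$: take $\lambda_\gamma=1$, $g_{v,\gamma}=x_v^{1/|v|}$, and all other variables zero. These points form a compact set whose convex hull is $\operatorname{conv}(M_T)$, by Lemmas 2 and 3. So the projection is $C$, and Theorem 2 gives the hull.

*Part (a).* For $v\ne N$, let $k_v$ count the nontrivial lower bounds in the subtree of $v$. We claim that $B_v$ has at most $2^{k_v}$ nonzero elements. This holds at leaves. At an internal node, the product $u_{v'}u_{v''}$ either equals $u_v$ or is discarded, so adding $u_v$ does not raise the count. The value $\ell_v$ is new only if it is nontrivial. The claim follows by induction, and likewise $|B_N|\le2^k+2$.

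An element of $A_v$ is a bound of $v$ or of an ancestor, divided by one nonzero element of $B_w$ for each sibling $w$ along the connecting path. There are at most $2n$ such bounds. The subtrees of these siblings are disjoint from each other and from that of $v$. Hence $|A_v|\le2n\,2^{k-k_{v'}-k_{v''}}$ and $|E_v|=O(2^kn)$.

*Part (b).* For $M_n$ and $v\ne N$, the elements of $B_v$ are the values of $x_v$ at vertices of the box. For any fixed $S\subseteq N$, the product $x_S$ takes at most $(n+1)^d$ nonzero values at such vertices. Hence $|B_v|\le(n+1)^d+3$ for all $v$, and $|A_v|\le2n(n+1)^d$. This gives $|E_v|=O((n+1)^{2d+1})$. ∎

**Approximation.** When the sets $E_v$ are too large, we can round the data, as is customary for knapsack problems. The path decomposition controls the resulting error.

**Theorem 4** *Suppose all $\ell_v>0$, and let $R=\max_v u_v/\ell_v$ and $0<\varepsilon\le1$. There is a system of the form (6)–(7), of size $O(n^3(1+\log R)^2/\varepsilon^2)$, whose projection $H$ contains $\operatorname{conv}(M_T)$. For every $X\in H$ there is $Y\in\operatorname{conv}(M_T)$ with $Y/(1+\varepsilon)\le X\le(1+\varepsilon)Y$ in every coordinate.*

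*Proof.* Put $\rho=(1+\varepsilon)^{1/(2n)}$. Round all bounds outward to integer powers of $\rho$, and restore (1) by upward propagation. This defines a set $\widetilde M\supseteq M_T$ whose bounds are powers of $\rho$. All values in its sets $B_v$ and $E_v$ are also powers of $\rho$, and each interval contains at most $3+\log R/\log\rho$ of them. Theorem 3 gives a formulation of $H=\operatorname{conv}(\widetilde M)$ of the stated size.

Let $(x,z)\in\widetilde M$, fix any $(y,y_N)\in M_T$, and decompose the flow from $x$ to $y$. If $x$ violates an original bound at $v$, it does so by a logarithmic amount
$$\eta_v\le\min\{\log\rho,\ |\log(y_v/x_v)|\}.$$
Let such a node request the fraction $\eta_v/|\log(y_v/x_v)|$ of every path using the edge above it. Apply to each path the largest fraction requested, or zero if there is no request.

Every subproduct stays between $x_v$ and $y_v$, and every violation is removed. So the new point lies in $M_T$. The total amount applied is at most $\sum_v\eta_v\le2n\log\rho=\log(1+\varepsilon)$, so no coordinate changes by more than a factor $1+\varepsilon$. This estimate is preserved by convex combinations. ∎

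## 4. Computational Complexity

**The Packing Hull.** Unless P = NP, the test of Theorem 1 has no polynomial-time counterpart for $a<0$, even without bounded subproducts. Some restriction such as those in Theorems 3 and 4 is therefore to be expected.

**Proposition 1** *Deciding whether a rational inequality $w^\top x\le c$ with $w>0$ is valid for $M_n$ is coNP-hard.*

*Proof.* Subset Product [9] is the NP-complete problem of deciding whether some subset of given positive integers $r_1,\ldots,r_n$ has product $U$. We may assume $2\le r_i\le U\le\prod_jr_j$. Take $x_i\in[1,r_i]$, $z\in[1,U]$ and $w_i=\log r_i/(r_i-1)$. By concavity of the logarithm,
$$f(x):=\sum_iw_i(x_i-1)\le\log z\le\log U,$$
and a subset with product $U$ attains equality.

Suppose there is no such subset, and take a maximizer of $f$ with the most factors at their bounds. By the two-variable move in the proof of Lemma 2, at most one factor $x_j$ lies strictly between its bounds. If there is none, then $f\le\log(U-1)$. Otherwise $z=U$, since $x_j$ cannot be increased. Then $x_j$ is a fraction with denominator at most $U$, so
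$$\log U-f=\log x_j-w_j(x_j-1)\ge\frac{(x_j-1)(r_j-x_j)}{2r_j^2}\ge\frac1{2U^4}.$$
In both cases $\max f\le\log U-1/(2U^4)$. Round the coefficients of $f(x)\le\log U-1/(4U^4)$ to $O(\log(nU))$ bits. The resulting inequality is valid exactly when no subset has product $U$. ∎

**Overlapping Subproducts.** Theorem 1 also depends on the nesting. The next proof follows Matsui [13] in obtaining hardness from a single concave term. It uses a Klee–Minty cube, whose exponentially large planar shadow was found by Gärtner et al. [10].

**Proposition 2** *Let $x\in[\frac12,2]^n$ and $z=x_N$, and let rational bounds $\ell_S\le x_S\le u_S$ be given on an arbitrary family of subsets, with $\ell_S=u_S$ allowed. Deciding whether $2x_1-z\ge1$ is valid is coNP-hard.*

*Proof.* Take a 3-CNF formula on $m$ variables, and give the literals of variable $j$ the values $s_j$ and $1-s_j$. Put $s_0=0$. Let $\Pi\subseteq[0,1]^m$ be defined by $s_{j-1}/8\le s_j\le1-s_{j-1}/8$ and by requiring the literals of each clause to sum to at least $\frac12$. Define
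$$G(s)=\sum_{j=1}^m64^{j-m}\Big(s_j-\frac{s_{j-1}}8\Big)\Big(1-\frac{s_{j-1}}8-s_j\Big).$$
The squares telescope, so $G(s)=\Lambda(s)-s_m^2$, where $\Lambda(s)=\sum_j64^{j-m}(s_j-s_{j-1}/8)$ lies in $[0,2]$ on $\Pi$. Put $\delta=64^{-m-1}$.

If the formula is satisfiable, set $s_j$ to its upper limit for true variables and to its lower limit for false ones. This gives $s\in\Pi$ with $G(s)=0$. If it is unsatisfiable, rounding any $s\in\Pi$ falsifies a clause, and that clause has a literal with value in $[\frac16,\frac12]$. Both factors of the corresponding term of $G$ are then at least $\frac1{24}$. The other terms are nonnegative, so $G(s)\ge2\delta$.

Let $\eta=c_0\delta$, where $c_0$ is a sufficiently small fixed power of $\frac12$. Put $\theta=\log(1+\eta)$ and $w_i=(\log x_i)/\theta$. Rational bounds on subproducts can impose
$$w_i=1,\qquad w_i\ge0,\qquad w_i+w_j=0,\qquad w_i+w_j+w_k=0.$$
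These relations express negation, copying, addition and halving. Polynomially many of them therefore impose $s\in\Pi$ and
$$w_1=s_m/2+\eta(\Lambda(s)-\delta)/8.$$
Add a negated copy of every variable, and one more variable equal to $s_m$, so that $\log z=\theta s_m$. All $w_i$ are bounded by an absolute constant, so the box $[\frac12,2]^n$ is no restriction when $c_0$ is small. Finally,
$$\log x_1-\log\frac{1+z}2=\frac{\theta\eta}8(\Lambda(s)-\delta)-\log\cosh\frac{\theta s_m}2=\frac{\eta^2}8\big(G(s)-\delta+O(\eta)\big),$$
with an absolute constant in the error term. For small $c_0$, the inequality is thus valid exactly when the formula is unsatisfiable. ∎

## 5. Concluding Remarks

For nonnegative factors, tangent inequalities can be lifted exactly under any nested bounds satisfying (1). The lifted inequalities describe the covering hull, and intersecting it with the polyhedron (6) gives the convex hull in every dimension.

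These results concern the space of the factors and the final product. They do not describe the hull in which the partial products remain as coordinates, and they do not cover variables that change sign. The inequalities have not been tested in a solver.

## REFERENCES

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] K. M. Anstreicher, S. Burer, and K. Park. Convex hull representations for bounded products of variables. *Journal of Global Optimization*, 80(4):757–778, 2021.

[3] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[4] P. Belotti. Convex envelopes of bounded monomials on two-variable cones. arXiv:2308.12650, 2023.

[5] P. Belotti, A. J. Miller, and M. Namazifar. Linear inequalities for bounded products of variables. *SIAG/OPT Views-and-News*, 22(1):1–8, 2011.

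[6] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[7] S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86:595–614, 1999.

[8] A. Frank and É. Tardos. Generalized polymatroids and submodular flows. *Mathematical Programming*, 42:489–563, 1988.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

[11] J. Lee, D. Skipper, and E. Speakman. On the convex hull of the graph of a simple monomial. arXiv:2605.01493, 2026.

[12] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[13] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

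[14] T. T. Nguyen, J.-P. P. Richard, and M. Tawarmalani. Deriving convex hulls through lifting and projection. *Mathematical Programming*, 169(2):377–415, 2018.

[15] A. D. Rikun. A convex envelope formula for multilinear functions. *Journal of Global Optimization*, 10:425–437, 1997.

[16] H. S. Ryoo and N. V. Sahinidis. Analysis of bounds for multilinear functions. *Journal of Global Optimization*, 19:403–424, 2001.

[17] M. Tawarmalani, J.-P. P. Richard, and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. *Mathematical Programming*, 138:531–577, 2013.

[18] T. Vidal, D. Gribel, and P. Jaillet. Separable convex optimization with nested lower and upper constraints. *INFORMS Journal on Optimization*, 1(1):71–90, 2019.
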